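\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=32mm]{geometry}
\title{On the approximation of sparse non-negativity certificates by sums of squares of low degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\setcond}[2]{\left\{#1\,:\,#2\right\}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\las}{\operatorname{las}}
\newcommand{\spa}{\operatorname{sparse}}
\newcommand{\rng}{\operatorname{range}}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem*{rem*}{Remark}

\begin{document}
\maketitle

\begin{abstract}
A sparse certificate of non-negativity is built from non-negative circuit polynomials and squares of polynomials with at most $k$ terms. Its degree and its number of summands are arbitrary. We show that every lower bound for a polynomial of fixed degree on a cube that follows from such certificates, or from their uniform limits, is matched to any fixed relative accuracy by the Lasserre relaxation of degree $O(\log^2 k)$, in any number $n$ of variables. We also show that there are positive quartics that sparse certificates cannot approximate arbitrarily well on $[-1,1]^n$ unless $k$ is exponential in $n$.
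\end{abstract}

\section{Introduction}

Fix real numbers $a<b$, let $K:=[a,b]^n$, and equip $\R[\vx]:=\R[x_1,\ldots,x_n]$ with the norm $\|f\|_K:=\max_{x\in K}|f(x)|$. A \emph{facet product} is a product, possibly empty, of factors of the form $x_i-a$ and $b-x_i$. An \emph{AGE polynomial} is a polynomial that is non-negative on $K$ and all of whose terms, with at most one exception, are non-negative on $K$ \cite{MCW}. For integers $D\ge 1$ and $k\ge 2$ we compare the convex cones
\begin{align*}
 T_D &:= \cone\setcond{wp^2}{p\in\R[\vx],\ \deg (wp^2)\le D},\\
 S_k &:= \cone\setcond{wg}{\deg w\le \log k,\ \ g \text{ is AGE or } g=p^2 \text{ with } p \text{ having at most } k \text{ terms}},
\end{align*}
where $w$ runs over the facet products and $\log$ is the binary logarithm.

The cone $T_D$ defines the Lasserre relaxation of degree $D$ \cite{Las} in its Schm\"udgen form, which is a semidefinite program of size $(n+1)^{O(D)}$. The cone $S_k$ is infinite-dimensional and collects the sparse alternatives to this relaxation. Every non-negative circuit polynomial is AGE, so $S_2$ already contains the SONC polynomials \cite{IdW} of all degrees. It also contains the conditional SAGE polynomials \cite{MCW} and the DSOS and SDSOS polynomials \cite{AM}. For larger $k$, the cone $S_k$ contains the sums of squares of $k$-nomials \cite{GKS} and the term-sparse certificates on $K$ with blocks of size at most $k$ \cite{WML}, however the blocks are chosen.

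Sparse certificates can use monomials of very high degree at low cost, and one would like to know what is gained by this. Answering a question from \cite{KNT}, Averkov \cite{Ave} proved that the SONC polynomials are not uniformly dense in the non-negative polynomials. The Putinar-type hierarchies with SDSOS and SONC multipliers are also known to be incomplete \cite{Jos,DKdW}. These results exhibit particular polynomials on which a particular method fails. We bound what all of the above methods together can achieve on each given polynomial. Let $\overline{S_k}$ be the closure of $S_k$ in $\R[\vx]$ with respect to $\|\cdot\|_K$, and put
\begin{align*}
 \spa_k(f)&:=\sup\setcond{\lambda}{f-\lambda\in \overline{S_k}}, &
 \las_D(f)&:=\sup\setcond{\lambda}{f-\lambda\in T_D}.
\end{align*}
The relaxation of degree $D\ge\deg f$ encloses $f(K)$ in the interval $[\las_D(f),-\las_D(-f)]$. We denote the length of this interval by $\rng_D(f)$.

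\begin{thm}\label{thm:main}
For all $a<b$, $d\in\Z_{\ge1}$ and $\eps>0$ there is a constant $C$ such that, for all $n\ge1$, $k\ge2$ and $D\ge C\log^2k$, every $f\in\R[\vx]$ of degree at most $d$ satisfies
\[
 \spa_k(f)\le \las_D(f)+\eps\,\rng_D(f).
\]
\end{thm}

So one level of the Lasserre hierarchy, independent of $n$, matches the closure of the entire SONC cone up to the relative error $\eps$. In the same sense, one semidefinite program of size $(n+1)^{O(\log^2k)}$ matches all sparsity patterns with blocks of size $k$ simultaneously. Conversely, $T_D\subseteq S_k$ for $k=(n+1)^D$. For odd $f$ on $[-1,1]^n$ one has $\rng_D(f)=2|\las_D(f)|$, and the error is multiplicative.

On the vertex set of $K$ we obtain the optimal order $\log k$.

\begin{thm}\label{thm:vertices}
For all $a<b$, $d\in\Z_{\ge1}$ and $\eps>0$ there is a constant $C$ such that the following holds for all $n\ge 1$, $k\ge2$ and $D\ge C\log k$. Let $f$ be multilinear of degree at most $d$. Assume that $f-\lambda$, as a function on $\{a,b\}^n$, is a sum of squares of multilinear polynomials with at most $k$ terms each, or a limit of such sums. Then $\lambda\le\las_D(f)+\eps\,\rng_D(f)$.
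\end{thm}

Both theorems convert lower bounds on the degree into lower bounds on the number of terms.

\begin{thm}\label{thm:lower}
For all $a<b$ there is $c>0$ such that for every sufficiently large $n$ there is a quartic $f\in S_{2^n}$ with $f\ge\frac14$ on $\R^n$ and $\|f\|_K\le 20$ that satisfies
\[
 \inf_{g\in S_k}\|f-g\|_K>0
\]
for all $k\le 2^{c\sqrt n}$. If $K$ is $[0,1]^n$ or $[-1,1]^n$, this holds for all $k\le 2^{cn}$.
\end{thm}

The closest earlier results concern the Boolean cube. Kurpisz and de Wolff \cite{KdW} compared the SONC, SDSOS and sum-of-squares hierarchies there degree by degree. Atserias and Hakoniemi \cite{AH} showed that a sum-of-squares refutation of bounded-degree constraints over $\{0,1\}^n$ with $s$ monomials in total yields one of degree $O(\sqrt{n\log s})$. Over $\{-1,1\}^n$ such an exact trade-off fails, but Sokolov \cite{Sok} proved exponential lower bounds on the total size of refutations. Lee, Raghavendra and Steurer \cite{LRS} compared the worst-case performance of general semidefinite relaxations with that of the Lasserre hierarchy. Our theorems are approximate, and they concern direct certificates rather than refutations. On the other hand, they apply to each instance and place no bound on the total size of the certificate, and Theorem~\ref{thm:main} holds on a continuous domain.

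As in \cite{Ave}, we construct a signed measure on $K$ that is non-negative on the whole cone. The main difficulty is that a polynomial with $k$ terms and of norm one can have coefficients that are exponentially large in $k$. Claims~\ref{cl:key} and~\ref{cl:thin} show that on a fixed grid it nevertheless agrees with a polynomial with small weighted coefficients. This is a dimension-free inequality of Remez type in which the number of terms takes the place of the degree; see \cite{BKSVZ} for such inequalities in bounded degree.

\section{Proof of Theorem~\ref{thm:main}}

Multiplying all variables by the same non-zero number does not affect the assertions, so we assume $b=1$ and $-1\le a<1$. Let $\cL_D$ be the set of linear functionals $L$ on the polynomials of degree at most $D$ with $L[1]=1$ and $L\ge0$ on $T_D$. In the coordinates $y_i=(x_i-a)/(1-a)$, both $y^\alpha$ and, by telescoping, $1-y^\alpha$ belong to $T_D$ for $|\alpha|\le D$. Hence $1$ is an interior point of $T_D$, the set $\cL_D$ is compact, and the separation theorem gives
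\[
 \las_D(f)=\min_{L\in\cL_D}L[f].
\]
We fix $L\in\cL_D$ attaining the minimum. We will construct a linear functional $L'$ on $\R[\vx]$, continuous with respect to $\|\cdot\|_K$, and a probability measure $\mu$ on $K$ such that
\begin{equation}\label{eq:close}
 L'[1]=1,\qquad L'[f]\le\las_D(f)+\tfrac\eps2\rng_D(f),
\end{equation}
and such that every generator $F$ of $S_k$ satisfies
\begin{equation}\label{eq:goal}
 L'[F]+\frac\eps2\int F\,d\mu\ge0.
\end{equation}
This proves the theorem. Indeed, \eqref{eq:goal} then holds on $\overline{S_k}$. We apply it to $F=f-\lambda$ and use $\int f\,d\mu\le\las_D(f)+\rng_D(f)$ to get $(1+\frac\eps2)(\lambda-\las_D(f))\le\eps\rng_D(f)$.

For $r>0$ and $F=\sum_\alpha c_\alpha\vx^\alpha$ we use the submultiplicative norm
\[
 |F|_r:=\sum_\alpha|c_\alpha|\,r^{|\alpha|}.
\]
By $\overline F$ we denote the multilinear polynomial that agrees with $F$ on $\{a,1\}^n$. By Lagrange interpolation, a multilinear polynomial that involves at most $D$ variables and is non-negative on $\{a,1\}^n$ is a non-negative combination of facet products of degree at most $D$, and so lies in $T_D$.

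\begin{claim}\label{cl:bar}
If $F\in T_D$, then $\overline F\in T_D$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:bar}]
For $x\in K$ we have $\overline F(x)=\E F(\xi)$, where the $\xi_i\in\{a,1\}$ are independent with means $x_i$. Let $F=wp^2$. On $\{a,1\}^n$, the function $w$ is a non-negative multiple of the indicator of the event that certain coordinates, at most $\deg w$ many, take prescribed values. Let $p_0$ be obtained from $\overline p$ by inserting these values. Expanding $p_0(\xi)$ around $x$ and using independence, we obtain
\[
 \overline F=\overline w\;\E\, p_0(\xi)^2=\overline w\sum_{S\subseteq\{1,\ldots,n\}}(\partial_Sp_0)^2\prod_{i\in S}(x_i-a)(1-x_i),
\]
where $\partial_S:=\prod_{i\in S}\partial/\partial x_i$. Every summand lies in $T_D$.
\end{proof}

We first move $L$ to a grid in the interior of $K$ and extend it to all degrees.

\begin{claim}\label{cl:ext}
There are $m\in\Z_{\ge1}$, $\theta\in(0,1)$, a finite set $Z\subseteq(a,1)$ and $z_0\in Z$, depending only on $a,d,\eps$ and satisfying $0\le z_0\le|z|\le\theta$ for all $z\in Z$, with the following property. If $h:=\lfloor D/m\rfloor\ge d$, then there is a linear functional $L'$ on $\R[\vx]$ such that
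\begin{itemize}
\item[(a)] $L'[F]$ depends only on the values of $F$ on $Z^n$, and \eqref{eq:close} holds;
\item[(b)] $L'[F]\ge0$ if $F\in T_h$, and also if $F$ involves at most $h$ variables and $F\ge0$ on $Z^n$;
\item[(c)] $|L'[F]|\le|F|_\theta$ for all $F\in\R[\vx]$.
\end{itemize}
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:ext}]
For $m\in\Z_{\ge1}$ and $s\in[0,1]$ consider the Bernstein-type operator
\[
 B_{m,s}F(x):=\E F(X_1,\ldots,X_n),\qquad X_i:=(1-s)\,\frac{1+a}{2}+\frac sm\sum_{j=1}^m\xi_{ij},
\]
where the $\xi_{ij}\in\{a,1\}$ are independent and $\xi_{ij}$ has mean $x_i$. This operator is the composition of three maps: the substitution $x_i\mapsto X_i$, multilinearization in the variables $\xi_{ij}$, and the substitution $\xi_{ij}\mapsto x_i$. The forms $X_i-a$ and $1-X_i$ are non-negative combinations of the forms $\xi_{ij}-a$ and $1-\xi_{ij}$. Together with Claim~\ref{cl:bar}, this shows that $B_{m,s}$ maps $T_D$ into $T_D$. Thus $L\circ B_{m,s}\in\cL_D$.

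The $l$-th moment of $\frac1m\sum_j\xi_{ij}$ is a polynomial in $x_i$ and $1/m$, of degree at most $l$ in $1/m$, and it reduces to $x_i^l$ at $1/m=0$. Hence $L[B_{m,s}f]=\Phi(1/m,s)$ for a polynomial $\Phi$ of degree at most $d$ in each argument with $\Phi(0,1)=L[f]$. All values $\Phi(1/m,s)$ lie in an interval of length $\rng_D(f)$. Interpolation on a fixed grid of $(d+1)^2$ such points bounds the non-constant coefficients of $\Phi$ by $\rng_D(f)$ times a constant depending only on $d$. So we can fix $m$ and $s\in(0,1)$, depending only on $d$ and $\eps$, such that $B:=B_{m,s}$ satisfies
\begin{equation}\label{eq:B}
 L[Bf]\le\las_D(f)+\tfrac\eps2\rng_D(f).
\end{equation}

Let $G\subseteq(a,1)$ be the set of possible values of $X_i$. Put $\theta:=\max G$, $z_0:=\max\{0,\min G\}$ and $Z:=G\cup\{z_0\}$. Since $G$ is symmetric about $\frac{1+a}2\ge0$, we have $z_0\le|z|\le\theta$ on $Z$. If $F$ involves at most $h$ variables, then $F(X_1,\ldots,X_n)$ involves at most $mh\le D$ of the variables $\xi_{ij}$. If moreover $F\ge 0$ on $Z^n$, then $BF\in T_D$ and so $L[BF]\ge0$. It follows that
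\begin{equation}\label{eq:junta}
 |L[BF]|\le\max_{Z^n}|F|\qquad\text{whenever $F$ involves at most $h$ variables.}
\end{equation}

Let $R_i$ be the operator that substitutes $z_0$ for $x_i$, and define
\begin{equation}\label{eq:def}
 F_S:=\prod_{i\in S}(\mathrm{id}-R_i)\prod_{i\notin S}R_i\;F,\qquad L'[F]:=\sum_{|S|\le h}L[BF_S].
\end{equation}
Here $F=\sum_SF_S$, the polynomial $F_S$ involves only the variables indexed by $S$, and $F_S=0$ if one of these variables is absent from $F$. Therefore $L'[F]=L[BF]$ whenever each term of $F$ involves at most $h$ variables. Now (a) and (b) follow. For (c), note that $|z^j-z_0^j|\le\theta^j-z_0^j$ for $z\in Z$ and $j\ge0$, where $0^0=1$. By \eqref{eq:junta},
\[
 |L'[\vx^\alpha]|\le\sum_{S}\prod_{i\in S}(\theta^{\alpha_i}-z_0^{\alpha_i})\prod_{i\notin S}z_0^{\alpha_i}=\theta^{|\alpha|}.\qedhere
\]
\end{proof}

Fix $\theta<\rho<v<1$ and put $u:=\sqrt{\rho v}$. By (c), terms of high degree contribute little to $L'$ once the norm $|\cdot|_\rho$ is under control. Since the number of summands in a certificate is unbounded, we need to control this norm by an integral. We begin with AGE polynomials. They have at most one negative coefficient, because $(1,\ldots,1)\in K$.

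\begin{claim}\label{cl:age}
There are a constant $C_1$, depending only on $\rho$ and $v$, and a probability measure $\mu_0$ on $[\rho,v]^n$ such that $|g|_\rho\le C_1\int g\,d\mu_0$ for every AGE polynomial $g$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:age}]
Let $U$ be uniformly distributed on $\{u,v\}^n$, and let $\mu_0$ be the average of the law of $U$ and the point mass at $(\rho,\ldots,\rho)$. Write $g=\sum_{\alpha\ne\beta}c_\alpha\vx^\alpha-c\,\vx^\beta$ with $c_\alpha,c\ge0$. Since $|g|_\rho=g(\rho,\ldots,\rho)+2c\rho^{|\beta|}$, it suffices to bound $c\rho^{|\beta|}$ by a constant multiple of $\E g(U)$.

Let $\E'$ denote the expectation after reweighting by the density $U^\beta/\E U^\beta$. The coordinates of $U$ remain independent, and the event $U_i=u$ now has probability between $\frac12(u/v)^{\beta_i}$ and $\frac12$. Put $t_i:=\ln U_i$, $\bar t:=\E't$ and $\eta:=\frac12\ln(v/u)$. On the event $U_i=u$ we have $|t_i-\bar t_i|\ge\eta$. The function $e^y-1-y$ is non-negative, and it is at least $c_0:=e^{-\eta}-1+\eta>0$ for $|y|\ge\eta$. For $\alpha\ne\beta$, some entry of $\alpha-\beta$ has absolute value at least $1$, and so
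\[
 \E' e^{\langle\alpha-\beta,\,t-\bar t\rangle}=\prod_{i=1}^n\E'e^{(\alpha_i-\beta_i)(t_i-\bar t_i)}\ge1+\kappa,\qquad\text{where }\kappa:=\frac{c_0}2\Bigl(\frac uv\Bigr)^{|\beta|}.
\]
As $g$ is non-negative at $(e^{\bar t_1},\ldots,e^{\bar t_n})\in K$, we have $\sum_{\alpha\ne\beta}c_\alpha e^{\langle\alpha-\beta,\bar t\rangle}\ge c$. Consequently,
\[
 \E g(U)=\E U^\beta\cdot\E'\Bigl[\sum_{\alpha\ne\beta}c_\alpha e^{\langle\alpha-\beta,t\rangle}-c\Bigr]\ge u^{|\beta|}\kappa c=\frac{c_0}2\,c\rho^{|\beta|}.\qedhere
\]
\end{proof}

The next claim is the main step. We state it in a generality that also covers Theorem~\ref{thm:vertices}. Let $\nu$ be a compactly supported probability measure on $\R$, let $\rho>0$ and $\gamma\in(0,1)$, and let $Z$ be a finite set of atoms of $\nu$ that meets $[-\rho,\rho]$. We write $\|\cdot\|$ for the norm of $L^2(\nu^n)$, in any number $n$ of variables. We call a finite set $E\subseteq\Z_{\ge1}$ \emph{thin} if there are numbers $A_j\ge0$ ($j\in E$) with
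\[
 \sum_{j\in E}\rho^jA_j\le\gamma\qquad\text{and}\qquad|c_j|\le A_j\Bigl\|\sum_{i\in E}c_ix^i\Bigr\|\quad\text{for all } j\in E \text{ and } c\in\R^E.
\]
Subsets of thin sets are thin.

\begin{claim}\label{cl:key}
There is a constant $C_2$, depending only on $\nu,Z,\rho,\gamma$, with the following property. Let $p\in\R[\vx]$ have at most $k$ terms. Assume that, for each $i$, the non-zero exponents of $x_i$ in $p$ can be covered by $t\ge1$ thin sets. Then some polynomial $\tilde p$ that agrees with $p$ on $Z^n$ satisfies
\[
 |\tilde p|_\rho\le k^{C_2t}\,\|p\|.
\]
If $p$ is multilinear and $|Z|=2$, one can take $\tilde p=p$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:key}]
Let $\Delta$ be the maximum of $|Z|-1$ and the degrees of $p$ in the individual variables. We work with polynomials of degree at most $\Delta$ in each variable; this will give the last assertion. For such a polynomial $F$, let $N(F)$ be the minimum of $|\tilde F|_\rho$ over all such polynomials $\tilde F$ that agree with $F$ on $Z^n$. Then $N$ is a seminorm.

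Let $e_z$ ($z\in Z$) be the univariate Lagrange basis polynomials of $Z$, and fix $z_*\in Z\cap[-\rho,\rho]$. Choose $M\ge1$ and then $C_2\ge2$ with
\[
 M\ge\sum_{z\in Z}\frac{|e_z|_\rho}{\sqrt{\nu(\{z\})}},\qquad M\ge\frac1{(1-\gamma)\sqrt{\nu(\{z_*\})}},\qquad Me^{-C_2/2}\le1-\gamma,\qquad 6M^2\le2^{C_2-1}.
\]
Put $r:=C_2t$. We prove $N(p)\le k^r\|p\|$ by induction on $n$. The cases $n=0$ and $p=0$ are trivial. So let $n\ge1$, and let $k\ge1$ be the exact number of terms of $p$.

Write $\vx'=(x_2,\ldots,x_n)$. We say that $F$ has \emph{share} $\sigma$ if, as a polynomial in $\vx'$ with coefficients in $\R[x_1]$, it has at most $\sigma k$ monomials, all of which occur in $p$. If we apply to $p$ a linear operator in the variable $x_1$ that annihilates all but at most $\sigma k$ of its terms, the result has share $\sigma$. For $F$ of share $\sigma$ we have
\begin{equation}\label{eq:share}
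 N(F)\le(\sigma k)^r\|F\|\ \text{ if $F$ is free of $x_1$},\qquad N(F)\le M(\sigma k)^r\|F\|\ \text{ in general}.
\end{equation}
The first bound is the induction hypothesis. The second follows from the first, because $F=\sum_ze_z(x_1)F(z,\vx')$ on $Z^n$ and $\nu(\{z\})\,\|F(z,\cdot)\|^2\le\|F\|^2$.

Let $\pi k$ be the number of terms of $p$ that contain $x_1$. By \eqref{eq:share} we can assume $\pi>0$. There is a thin set $E$ of exponents of $x_1$ in $p$ that accounts for at least $\pi k/t$ terms. Let $P$ be the orthogonal projection of $L^2(\nu)$ onto the span of the $x_1^j$ with $j\in E$, acting in the variable $x_1$.

\emph{Case 1: $\pi\ge\frac12$.} We have $Pp=\sum_{j\in E}x_1^jF_j(\vx')$, where each $F_j$ has share $1$. Applying the definition of thinness for each fixed $\vx'$ and integrating gives $\|F_j\|\le A_j\|p\|$. Hence $N(Pp)\le\gamma k^r\|p\|$. The polynomial $p-Pp$ has share $1-\frac1{2t}$ and norm at most $\|p\|$. Thus
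\[
 N(p)\le\Bigl(\gamma+M\bigl(1-\tfrac1{2t}\bigr)^r\Bigr)k^r\|p\|\le\bigl(\gamma+Me^{-C_2/2}\bigr)k^r\|p\|\le k^r\|p\|.
\]

\emph{Case 2: $\pi<\frac12$.} Put $\delta:=M\pi^r$. The choice of $C_2$ gives $6M\delta\le\pi$, and in particular $\delta\le\frac12$. Let $p_0:=\int p\,d\nu(x_1)$ and $p_1:=p-p_0$. The numbers $X:=\|p_0\|$ and $Y:=\|p_1\|$ satisfy $X^2+Y^2=\|p\|^2$. Since $p_0$ has share $1$ and $p_1$ has share $\pi$, we get from \eqref{eq:share}
\[
 N(p_1)\le k^r\delta Y\qquad\text{and}\qquad N(p)\le k^r(X+\delta Y).
\]
If $Y\ge3\delta X$, then $(X+\delta Y)^2\le X^2+\frac23Y^2+\frac14Y^2\le\|p\|^2$, and we are done.

If $Y<3\delta X$, we replace integration against $\nu$ by a functional that annihilates the exponents in $E$. Thinness gives $|(P1)(z_*)|\le|P1|_\rho\le\gamma$, and so $\|1-P1\|\ge1/M$. The function $\psi:=(1-P1)/\|1-P1\|^2$ has integral $1$ and norm at most $M$, and it is orthogonal to $x_1^j$ for $j\in E$. With $\Psi F:=\int F\,\psi(x_1)\,d\nu(x_1)$ we have $\Psi p=p_0+\Psi p_1$, and therefore
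\[
 p=\Psi p-\Psi p_1+p_1.
\]
The polynomial $\Psi p_1$ has share $\pi$ and norm at most $MY$. The polynomial $\Psi p$ has share $1-\pi/t$ and norm at most $X+MY$. Both are free of $x_1$. Using $(1-\pi/t)^r\le e^{-2\pi}\le1-\pi$, we obtain
\begin{align*}
 k^{-r}N(p)&\le(1-\pi)(X+MY)+2\delta Y && \text{(by \eqref{eq:share})}\\
 &\le(1-\pi)X+2MY && \text{(since $2\delta\le M$)}\\
 &\le(1-\pi+6M\delta)X && \text{(since $Y<3\delta X$)}\\
 &\le\|p\| && \text{(since $6M\delta\le\pi$)}.
\end{align*}
This completes the induction.
\end{proof}

We return to the set $Z$ from Claim~\ref{cl:ext} and the numbers $\rho<u<v$. Let $\nu$ be a mixture, with positive weights, of the point mass at $v$, the uniform distribution on $Z$, and the normalized measure $dx/x$ on $[u,v]$. We give the point mass the weight $\rho/v$ and put $\gamma:=\sqrt{\rho/v}$. The next claim is a coefficient estimate of the kind proved by Clarkson and Erd\H{o}s \cite{CE}. We use the classical method of annihilating exponents by an entire function of small type; compare \cite{LK}.

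\begin{claim}\label{cl:thin}
For $k\ge2$, every set of at most $k$ positive integers can be covered by $O(\log k)$ thin sets. The implied constant depends only on $\nu$ and $\rho$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:thin}]
Every singleton $\{j\}$ is thin, since $\rho^j/\|x^j\|\le(\rho/v)^{j-1/2}\le\gamma$. We show that, for a sufficiently small $\sigma\in(0,1)$, every finite set $E$ with $\sum_{j\in E}1/j\le\sigma$ is thin. This suffices. Indeed, the integers below $2/\sigma$ are covered by singletons. The reciprocals of the remaining ones are at most $\sigma/2$ and sum to at most $1+\ln k$, so they can be packed greedily into at most $1+2(1+\ln k)/\sigma$ groups with sums at most $\sigma$.

Assume $5\sigma\le\ln(v/u)$ and fix $j\in E$. By the transform of a signed measure $\chi$ we mean the function $\zeta\mapsto\int e^{\zeta y}d\chi(y)$. Put $\phi(\zeta):=(e^\zeta-1)/\zeta$. For $l\in E\setminus\{j\}$, let $\chi_l$ be the sum of the uniform probability measure on $[0,4/l]$, the mass $\frac14$ at $0$, and the mass $-\frac14$ at $4/l$. Its transform is $(1-\zeta/l)\,\phi(4\zeta/l)$. At an imaginary point $\zeta=\mathrm{i}\,l\omega$, the squared modulus of this transform is
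\[
 (1+\omega^2)\frac{\sin^2 2\omega}{4\omega^2}=\frac{\sin^2\omega}{\omega^2}\cos^2\omega+\sin^2\omega\cos^2\omega\le1.
\]
Let $H$ be the convolution of all these $\chi_l$ with the uniform probability density on $[\ln u,\ln u+\sigma]$. It is supported in $[\ln u,\ln u+5\sigma]\subseteq[\ln u,\ln v]$, and Plancherel's theorem gives $\int H^2\le1/\sigma$. For $q=\sum_{l\in E}c_lx^l$ we have
\begin{equation}\label{eq:coef}
 \int q(e^y)H(y)\,dy=c_j\,u^j\phi(\sigma j)\prod_{l\in E\setminus\{j\}}\Bigl(1-\frac jl\Bigr)\phi\Bigl(\frac{4j}l\Bigr).
\end{equation}

Since $\phi(y)\ge e^{y/2}\ge1$ for $y>0$, the factors with $l\ge2j$ are at least $1$. The number $J$ of the other factors is at most $2\sigma j$. As the $l$ are distinct integers, the $i$-th smallest of the distances $|l-j|$ is at least $i/2$. Hence the product in \eqref{eq:coef} has absolute value at least
\[
 \frac{J!}{(4j)^J}\ge\Bigl(\frac J{4ej}\Bigr)^J\ge\Bigl(\frac\sigma{2e}\Bigr)^{2\sigma j},
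\]
where we used that the middle expression decreases in $J\in[0,4j]$. For small $\sigma$, the right-hand side is at least $(\rho/u)^{j/2}$. The Cauchy--Schwarz inequality in \eqref{eq:coef} now gives $|c_j|\le A_j\|q\|$ with $A_j:=C'\sigma^{-1/2}(\rho u)^{-j/2}$, where $C'$ depends only on $\nu$. Finally,
\[
 \sum_{j\in E}\rho^jA_j\le C'\sigma^{-1/2}\sum_{j\ge1/\sigma}(\rho/u)^{j/2},
\]
which tends to $0$ as $\sigma\to0$.
\end{proof}

To finish the proof of Theorem~\ref{thm:main}, we verify \eqref{eq:goal} for the functional $L'$ from Claim~\ref{cl:ext}, which is continuous by (a), and the measure $\mu:=\frac12(\mu_0+\nu^n)$. Put $\tau:=\theta/\rho<1$. We take $C$ so large that $h\ge d$ and $h\ge2\log k$. Let $wg$ be a generator of $S_k$. Then $\deg w\le h/2$ and $|w|_\theta\le2^{\deg w}\le k$.

First let $g=p^2$. Take $\tilde p$ from Claim~\ref{cl:key}, with $t=O(\log k)$ by Claim~\ref{cl:thin}. Write $\tilde p=p'+p''$, where $p'$ consists of the terms of degree at most $h/4$. Then $w(p')^2\in T_h$ and $|p''|_\theta\le\tau^{h/4}|\tilde p|_\rho$. By (a), (b) and (c),
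\begin{equation}\label{eq:sq}
 L'[wp^2]=L'[w(p')^2]+L'[wp''(\tilde p+p')]\ge-2k\tau^{h/4}|\tilde p|_\rho^2\ge-2k^{1+2C_2t}\,\tau^{h/4}\int p^2\,d\nu^n.
\end{equation}

Now let $g=\sum_\alpha c_\alpha\vx^\alpha$ be AGE, and let all its terms with $\alpha\ne\beta$ be non-negative on $K$. We show that
\begin{equation}\label{eq:age}
 L'[wg]\ge-2k\sum_{|\alpha|>h/2}|c_\alpha|\theta^{|\alpha|}\ge-2kC_1\tau^{h/2}\int g\,d\mu_0.
\end{equation}
The second inequality follows from Claim~\ref{cl:age}. If $|\beta|>h/2$, the first follows by applying (b) to $wc_\alpha\vx^\alpha$ for $|\alpha|\le h/2$, and (c) for $|\alpha|>h/2$. If $|\beta|\le h/2$, let $R$ substitute $z_0$ for all variables that do not occur in $\vx^\beta$. Then
\[
 g=Rg+\sum_{\alpha\ne\beta}c_\alpha(\vx^\alpha-R\vx^\alpha).
\]
The polynomial $Rg$ is non-negative on $K$ and involves at most $h/2$ variables, so $L'[wRg]\ge0$ by (b). For $\alpha\ne\beta$, the term $c_\alpha\vx^\alpha$ equals $|c_\alpha|\prod_i|x_i|^{\alpha_i}$ on $K$. Since $0\le z_0\le|z|$ on $Z$, the polynomial $c_\alpha(\vx^\alpha-R\vx^\alpha)$ is non-negative on $Z^n$. It involves at most $|\alpha|$ variables, and its norm $|\cdot|_\theta$ is at most $2|c_\alpha|\theta^{|\alpha|}$. So (b) and (c) again give \eqref{eq:age}.

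On the support of $\mu$, the forms $x_i-a$ and $1-x_i$ are bounded below by a constant $\kappa\in(0,1)$ depending only on $a,d,\eps$. Hence $\int g\,d\mu\le\kappa^{-\log k}\int wg\,d\mu$. Combining this with \eqref{eq:sq} and \eqref{eq:age}, we get
\[
 L'[wg]\ge-2^{C_3\log^2k}\,\tau^{h/4}\int wg\,d\mu
\]
with $C_3$ depending only on $a,d,\eps$. For $D\ge C\log^2k$ and $C$ large enough, we have $2^{C_3\log^2k}\tau^{h/4}\le\eps/2$. This yields \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:vertices}}

As before, we assume $b=1$ and $-1\le a<1$, and we fix $L\in\cL_D$ with $L[f]=\las_D(f)$. It suffices to find a linear functional $L'$ on the functions on $\{a,1\}^n$ and a probability measure $\mu$ on this set that satisfy \eqref{eq:close}, and satisfy \eqref{eq:goal} for $F=p^2$ whenever $p$ is multilinear with at most $k$ terms.

This time we put $z_0:=\max\{a,0\}$ and
\[
 BF(x):=\overline F\bigl(z_0+s(x_1-z_0),\ldots,z_0+s(x_n-z_0)\bigr).
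\]
For every $s\in[0,1]$, this operator maps $T_D$ into $T_D$ by Claim~\ref{cl:bar}. Since $f$ is multilinear, $L[Bf]$ is a polynomial in $s$ of degree at most $d$ with the value $L[f]$ at $s=1$. As in Claim~\ref{cl:ext}, we can fix $s\in(0,1)$, depending only on $d$ and $\eps$, for which \eqref{eq:B} holds.

\emph{The case $a>-1$.} Let $o$ be the probability measure on $\{a,1\}$ with mean $z_0$, and let $o_j$ be its $j$-th moment. Thus $(o_1,o_2)=(a,a^2)$ if $a\ge0$, and $(o_1,o_2)=(0,|a|)$ if $a<0$. In both cases, $|z^j-o_j|\le1-o_j$ for $z\in\{a,1\}$ and $j\in\{0,1,2\}$. Define $L'$ by \eqref{eq:def} with $h:=D$, where $R_i$ now denotes integration in $x_i$ with respect to $o$. Then $L'=L\circ B$ in degree at most $D$, so \eqref{eq:close} holds and $L'\ge0$ on $T_D$.

The polynomial $B(x_i^j-o_j)$ is affine and agrees with $s(x_i^j-o_j)$ on $\{a,1\}$. On multilinear polynomials in at most $D$ variables, $|L|$ is bounded by the maximum absolute value at the vertices. For $\alpha\in\{0,1,2\}^n$ we therefore get
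\[
 |L'[\vx^\alpha]|\le\prod_{i=1}^n\bigl(o_{\alpha_i}+s(1-o_{\alpha_i})\bigr)\le\theta^{|\alpha|},\qquad\text{where }\theta:=\sqrt{|a|+s(1-|a|)}\in(|a|,1).
\]
Fix $\rho\in(\theta,1)$. Let $\nu$ have mass $\rho$ at $1$ and mass $1-\rho$ at $a$, and put $Z:=\{a,1\}$ and $\gamma:=\sqrt\rho$. The set $\{1\}$ is thin, so Claim~\ref{cl:key} with $t=1$ gives $|p|_\rho\le k^{C_2}\|p\|$. We split $p$ at degree $D/2$ and argue as in \eqref{eq:sq}; only exponents in $\{0,1,2\}^n$ occur. This yields
\[
 L'[p^2]\ge-2k^{2C_2}(\theta/\rho)^{D/2}\int p^2\,d\nu^n,
\]
which implies \eqref{eq:goal} with $\mu=\nu^n$ for $D\ge C\log k$.

\emph{The case $a=-1$.} Here monomials of high degree are not small. Instead, we separate the monomials of $p$ into clusters, using the Bhattacharyya bound for maximum-likelihood decoding from coding theory. Write $\vx^S:=\prod_{i\in S}x_i$. Define a linear functional $\Lambda$ on the functions on $\{-1,1\}^n$ by $\Lambda[\vx^S]:=L[\vx^S]$ for $|S|\le D$ and $\Lambda[\vx^S]:=0$ otherwise. Then $|\Lambda[\vx^S]|\le1$, and by Claim~\ref{cl:bar}, $\Lambda$ is non-negative on squares of polynomials of degree at most $D/2$. The functional given by $L'[\vx^S]:=s^{|S|}\Lambda[\vx^S]$ satisfies \eqref{eq:close}.

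Choose $\eta\in(0,\frac12)$ with $2\sqrt{\eta(1-\eta)}=s$. For $U,S\subseteq\{1,\ldots,n\}$ put
\[
 \omega_{U,S}:=\bigl(\eta^{|U\sd S|}(1-\eta)^{n-|U\sd S|}\bigr)^{1/2},\qquad\text{so that}\qquad\sum_U\omega_{U,S}\,\omega_{U,S'}=s^{|S\sd S'|}.
\]
Let $p=\sum_{S\in\mathcal A}c_S\vx^S$ with $1\le|\mathcal A|\le k$, and put $p_U:=\sum_{S\in\mathcal A}c_S\,\omega_{U,S}\,\vx^S$. Then $L'[p^2]=\sum_U\Lambda[p_U^2]$. For each $U$, pick $S_U\in\mathcal A$ maximizing $\omega_{U,S}$, and call $S\in\mathcal A$ \emph{far} if $|S\sd S_U|>D/2$. Let $p_U'$ be obtained from $p_U$ by deleting the far terms. On $\{-1,1\}^n$, the function $\vx^{S_U}p_U'$ has degree at most $D/2$ and the same square as $p_U'$. Hence $\Lambda[(p_U')^2]\ge0$.

Let $\mu$ be the uniform distribution on $\{-1,1\}^n$, so that $|c_Sc_{S'}|\le\int p^2d\mu$. We obtain
\[
 \Lambda[p_U^2]\ge-2\sum_{S\text{ far}}\ \sum_{S'\in\mathcal A}|c_Sc_{S'}|\,\omega_{U,S}\,\omega_{U,S'}\ge-2k\Bigl(\sum_{S\text{ far}}\omega_{U,S}\,\omega_{U,S_U}\Bigr)\int p^2d\mu.
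\]
The expression in parentheses is at most the sum of $\omega_{U,S}\,\omega_{U,S'}$ over all $S,S'\in\mathcal A$ with $|S\sd S'|>D/2$. Summing over $U$ gives $L'[p^2]\ge-2k^3s^{D/2}\int p^2d\mu$, which implies \eqref{eq:goal} for $D\ge C\log k$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We use the following result of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch} on random systems of parity equations. There is $c_1>0$ such that for every large $n$ there is a cubic
\[
 Q(y)=\frac1m\sum_{l=1}^m\pm\prod_{i\in I_l}y_i,\qquad|I_l|=3,
\]
with $Q\le\frac18$ on $\{-1,1\}^n$, together with a linear functional $\Lambda$ on the functions on $\{-1,1\}^n$ that satisfies $\Lambda[1]=\Lambda[Q]=1$ and $\Lambda[F^2]\ge0$ whenever $\deg F\le c_1n$.

Substitute $y_i:=(2x_i-a-b)/(b-a)$ and put
\[
 f_0:=\frac12-Q,\qquad f:=f_0+\frac6m\sum_{l=1}^m\sum_{i\in I_l}(1-y_i^2)^2.
\]
The multilinear polynomial $f_0$ is positive at the vertices of $K$, so it is a non-negative combination of facet products of degree $n$. Thus $f\in S_{2^n}$.

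To see that $f\ge\frac14$ on $\R^n$, let $y'$ be the point of $[-1,1]^n$ nearest to $y$. By multilinearity, $Q(y')\le\frac18$. Put $e_l:=\max_{i\in I_l}|y_i-y_i'|$. Passing from $y'$ to $y$ changes the $l$-th product in $Q$ by at most $(1+e_l)^3-1$, while $6\sum_{i\in I_l}(1-y_i^2)^2\ge6(2e_l+e_l^2)^2$. Since
\[
 (1+e_l)^3-1-6(2e_l+e_l^2)^2\le3e_l-21e_l^2\le\tfrac18,
\]
we get $f\ge\frac12-\frac18-\frac18=\frac14$.

Let $D:=\lfloor c_1n\rfloor$, and let $n$ be so large that $D\ge4$. For $L\in\cL_D$ we have $|L[Q]|\le1$. We also have $0\le L[(1-y_i^2)^2]\le1$, because $1-(1-y_i^2)^2=y_i^2+y_i^2(1-y_i^2)\in T_4$. Hence $L[f_0]$ and $L[f]$ lie in $[-\frac12,\frac{39}2]$. In particular, $\|f\|_K\le20$. On the vertex set of $K$, every facet product is a non-negative multiple of its own square, so $\Lambda$ defines an element of $\cL_D$. It takes the value $-\frac12$ on both $f_0$ and $f$. With $\eps:=\frac1{80}$ we conclude that
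\begin{equation}\label{eq:gap}
 \las_D(F)+\eps\rng_D(F)\le-\tfrac14\qquad\text{for }F\in\{f_0,f\}.
\end{equation}
By Theorem~\ref{thm:main}, $f\notin\overline{S_k}$ whenever $C\log^2k\le D$. This is the first assertion.

Now let $K$ be $[0,1]^n$ or $[-1,1]^n$. Then multilinearization does not increase the number of terms. Moreover, every AGE polynomial $g$ is a sum of squares of binomials and monomials on the vertex set. On $\{-1,1\}^n$ it has the form $c+c'\vx^S$ with $c\ge|c'|$, which is a non-negative combination of $(1\pm\vx^S)^2$. On $\{0,1\}^n$ it has the form $\sum_Sc_S\vx^S-c\,\vx^{S'}$ with $c_S,c\ge0$, and evaluation at the indicator vector of $S'$ gives $\sum_{S\subseteq S'}c_S\ge c$. So $g$ is a non-negative combination of monomials and of binomials $\vx^S-\vx^{S'}$ with $S\subseteq S'$, and these functions equal their own squares.

A facet product of degree at most $\log k$ has at most $k$ terms. On the vertex set, every element of $S_k$ is therefore a sum of squares of multilinear polynomials with at most $k^2$ terms each. If $f\in\overline{S_k}$, then $f_0$ is a limit of such sums there. By \eqref{eq:gap} and Theorem~\ref{thm:vertices} with $\lambda=0$, this is impossible when $2C\log k\le D$. \qed

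\begin{rem*}
For $k=2^n$, the polynomials $f$ and $f_0$ show that the degree in Theorems~\ref{thm:main} and~\ref{thm:vertices} cannot be $o(\log k)$. The error term in Theorem~\ref{thm:main} cannot be dropped: on $[-1,1]^3$ the Motzkin form is SONC, but it lies in none of the closed cones $T_D$. Some bound on the length of the facet products is needed as well, since hierarchies with products of unbounded length converge \cite{DIdW,DW}.

If the squared polynomials have degree at most $\Delta$ in each variable, the proof of Claim~\ref{cl:thin} gives $t=O(\log 2\Delta)$, and Theorem~\ref{thm:main} holds with $D=O(\log k\cdot\log2\Delta)$. We do not know whether $D=O(\log k)$ is always enough, or whether the theorem extends to the Euclidean ball or to certificates with real exponents.
\end{rem*}

\end{document}
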